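# Optimal sampling periods for robust control of open quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest admissible sampling periods for the sampled-data control scheme of Dong, Petersen and Rabitz. For a qubit with bounded Hamiltonian uncertainty and a bounded time-varying amplitude damping rate, the optimal period is obtained for every probability of failure $p_0\in(0,1)$. The worst damping rate switches at most once. For $p_0\le 1/2$ it is constant, and the period is the first root of an explicit equation. The optimal period is also obtained for phase damping. For $p_0\le1/2$ it is obtained for four simultaneous decoherence channels, provided that the smallest excitation rate does not exceed the largest damping rate. Finally, for $N$-level systems with unknown Lindblad operators of bounded total strength, we give dimension-independent lower bounds on the probability of remaining in a subspace that the nominal dynamics preserves. These bounds are attained when the nominal dynamics is Hamiltonian and the subspace has codimension at least two.

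## Nomenclature

| Symbol | Meaning |
|---|---|
| $\rho$, $(x,y,z)$ | density operator and Bloch vector |
| $\sigma_j$, $I_j=\sigma_j/2$ | Pauli matrices and spin operators |
| $\mathfrak D[L]\rho$ | $L\rho L^\dagger-\frac12(L^\dagger L\rho+\rho L^\dagger L)$ |
| $q$ | population of the sliding mode state or subspace |
| $C=x^2+y^2$ | coherence |
| $\epsilon$, $\omega$ | bounds on the Hamiltonian uncertainty |
| $p_0$, $\delta$ | allowed probability of failure and initial error |

## I. INTRODUCTION

Repeated measurement can hold a quantum system near a desired state even when its model is uncertain. Measurements are costly, so one wants to make them as rarely as the required robustness allows.

Building on sliding mode control [2], Dong, Petersen and Rabitz [1] posed this problem for a qubit with uncertain Hamiltonian and uncertain coupling to the environment. Their periods for closed systems and for depolarizing decoherence are optimal. When amplitude or phase damping acts together with Hamiltonian uncertainty, their periods are only sufficient. Wang, Chen and Dong [3] gave larger sufficient periods for these two cases, and errors in the Lindblad operators were treated in [4]. For $N$-level systems, Lee, Petersen and Dong [5] used the no-jump part of the evolution to obtain a bound on the probability of failure that is linear in time.

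Finding the worst uncertainty is a time-optimal control problem. For a dissipative qubit with known constant rates, such problems were studied in [6]–[8]. In particular, arcs of maximal field followed by free decay along the $z$ axis occur in the syntheses of Sugny, Kontz and Jauslin [6]. In the present problem the rates are also unknown functions of time. The $N$-level problem is related to the Mandelstam–Tamm bound [9] and to speed limits for open systems [10], [11]. Lower bounds on transfer times for norm-constrained Lindblad generators, also based on the no-jump evolution, are given in [12].

This paper replaces the sufficient periods for amplitude and phase damping by necessary and sufficient ones. No period that is valid for the same uncertainties can be larger. The gain over [1] is unbounded as the damping and then the tolerance tend to zero. We also treat simultaneous decoherence channels for $p_0\le 1/2$, and we replace the linear bound of [5] by one that is attained in every dimension $N\ge3$.

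Section II formulates the problem. Section III states the results and gives examples. The proofs are in Section IV, and Section V concludes.

## II. CONTROL PROBLEM FORMULATION

Let $|0\rangle$ and $|1\rangle$ be the eigenstates of $\sigma_z$ with eigenvalues $1$ and $-1$. Put $\sigma_-=|1\rangle\langle0|=\sigma_+^\dagger$ and $q=\langle0|\rho|0\rangle$. In the absence of control, the qubit obeys

$$
\dot\rho=-i[H(t),\rho]+\gamma_t\mathfrak D[\sigma_-]\rho+\mu_t\mathfrak D[\sigma_+]\rho+\kappa_t\mathfrak D[\sigma_z]\rho+\eta_t\sum_{j=x,y,z}\mathfrak D[\sigma_j]\rho, \tag{1}
$$

where $H(t)=[1+\omega(t)]I_z+\epsilon_x(t)I_x+\epsilon_y(t)I_y$. The uncertainties are arbitrary measurable functions with

$$|\omega(t)|\le\omega,\qquad \epsilon_x^2(t)+\epsilon_y^2(t)\le\epsilon^2,\qquad \gamma_t\in[\gamma_-,\gamma_+],$$

where $\epsilon>0$ and $\gamma_-\geq0$. Likewise $\mu_t,\kappa_t,\eta_t$ lie in given nonnegative intervals with endpoints $\mu_\pm,\kappa_\pm,\eta_\pm$. We consider four cases.

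**A) Amplitude damping.** Only $\gamma_t$ is present, and $\gamma_+>0$. In the notation of [1], $\gamma_\pm=\gamma_0\pm\gamma$.

**B) Phase damping.** Only $\kappa_t$ is present.

**C) Simultaneous decoherence.** All four rates are present.

**D) $N$-level systems.** Let $\Pi$ be a nonzero orthogonal projector on $\mathbf C^N$, $\Pi^\perp=I-\Pi$ and $q=\operatorname{tr}(\Pi\rho)$. The dynamics is

$$
\dot\rho=\mathcal N_t\rho-i[H_\Delta(t),\rho]+\sum_j\mathfrak D[L_j(t)]\rho,\qquad \|\Pi^\perp H_\Delta(t)\Pi\|\le\frac\epsilon2, \tag{2}
$$

with measurable, locally bounded coefficients. The operators $H_\Delta$ and $L_j$ are unknown, and $K(t)=\sum_jL_j^\dagger L_j$ will be bounded. The nominal generator $\mathcal N_t$ is any Lindblad generator with $\mathcal N_t^\dagger(\Pi)\ge0$, which means that it never lowers $q$. It may contain Hamiltonians and noise operators commuting with $\Pi$, and jumps into the range of $\Pi$, all of arbitrary strength.

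**Definition 1.** In Cases A, C and D, let $0\le\delta<p_0<1$. The *holding time* $T^*(\delta)$ is the supremum of all $T$ such that $q(t)\ge1-p_0$ on $[0,T]$ for all admissible uncertainties and all initial states with $q(0)\ge1-\delta$. The *optimal sampling period* is $T^*(0)$.

**Definition 2.** In Case B, let $0<\bar C<1$. The optimal sampling period $T_p^*$ is the supremum of all $T$ such that $C(0)=1$ implies $C(t)\ge\bar C$ on $[0,T]$ for all admissible uncertainties.

**Remark 1.** In Case A, the scheme of [1] measures $\sigma_z$ with period $T$. After the outcome $|1\rangle$, a unitary control of duration $\beta T$ restores $q\ge1-\alpha p_0$. The required robustness is $q\geq 1-p_0$ whenever this control is off. If nothing more is known about the restored state and $0\le\alpha<1$, this is guaranteed if and only if

$$T\le T^*(0)\quad\text{and}\quad(1-\beta)T\le T^*(\alpha p_0). \tag{3}$$

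Thus the holding time also gives the exact form of the sufficient condition $\alpha\le\beta$ of [1]. In Case B, each measurement of $\sigma_x$ restores $C=1$.

## III. MAIN METHODS AND RESULTS

Throughout, $\cos\Omega t$ and $\Omega^{-1}\sin\Omega t$ are read as entire functions of $\Omega^2$. The formulas therefore include critical damping and overdamping.

### A. Amplitude damping decoherence

With $c=|\langle0|\rho|1\rangle|$, Lemma 6 below reduces Case A to

$$\dot q=-uc-\gamma_tq,\qquad \dot c=u\left(q-\tfrac12\right)-\tfrac12\gamma_tc,\qquad |u(t)|\le\epsilon. \tag{4}$$

For a given function $\gamma_t$, define its *extremal trajectory* as follows. It starts at

$$r_\delta=\big(1-\delta,\sqrt{\delta(1-\delta)}\big).$$

It uses $u=\epsilon$ until the first time $t_c\in(0,\infty]$ at which $c=0$, and $u=0$ afterwards.

For $s\ge0$, take $\gamma_t=\gamma_-$ when $t<s$ and $\gamma_t=\gamma_+$ when $t\ge s$. Let $\tau(s)$ be the first time at which the corresponding extremal trajectory reaches $q=1-p_0$.

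This trajectory has at most three arcs, all elementary. After $t_c$ we have $c=0$ and $\dot q=-\gamma_tq$. On an arc with $u=\epsilon$ and constant rate $g$, the vector $r=(q,c)^T$ follows Torrey's solution [13]

$$
r(t)=r_\infty+e^{-3gt/4}\left[I\cos\Omega t+\frac{\sin\Omega t}{\Omega}\begin{pmatrix}-g/4&-\epsilon\\ \epsilon&g/4\end{pmatrix}\right](r(0)-r_\infty), \tag{5}
$$

where $\Omega^2=\epsilon^2-g^2/16$ and $r_\infty=(\epsilon^2,-g\epsilon)^T/(g^2+2\epsilon^2)$.

**Theorem 1.** Let $T_a^*(\delta)$ be the holding time in Case A, where $0\le\delta<p_0<1$.

(i) For all parameter values, and independently of $\omega$,
$$T_a^*(\delta)=\min_{s\ge0}\tau(s).$$

(ii) If $p_0\le1/2$ or $\gamma_-=\gamma_+$, then $T_a^*(\delta)=\tau(0)$. For $p_0\le1/2$, the optimal sampling period $T_a^*(0)$ is the smallest positive root of

$$
\epsilon^2+e^{-3\gamma_+t/4}\left[(\gamma_+^2+\epsilon^2)\cos\Omega t-\frac{\gamma_+(\gamma_+^2+5\epsilon^2)}{4\Omega}\sin\Omega t\right]=(1-p_0)(\gamma_+^2+2\epsilon^2), \tag{6}
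$$

where $\Omega^2=\epsilon^2-\gamma_+^2/16$.

(iii) If $p_0>1/2$, $\gamma_-<\gamma_+$, and $\gamma_+/\epsilon$ is sufficiently small in terms of $p_0$, then $T_a^*(0)<\tau(0)$.

Part (iii) shows that the threshold $1/2$ in (ii) cannot be raised. Above it, the strongest coupling need not be the worst one.

### B. Phase damping decoherence

For $h>0$ and $k\ge0$, put $\nu^2=h^2-k^2$ and

$$
G_{h,k}(t)=e^{-kt}\left(\cos\nu t-\frac k\nu\sin\nu t\right),\qquad J_{h,k}(t)=\frac h\nu e^{-kt}\sin\nu t. \tag{7}
$$

**Theorem 2.** In Case B, for all parameter values and all $\bar C\in(0,1)$, the optimal sampling period $T_p^*$ is the smallest positive root of

$$G_{\epsilon,\kappa_+}(t)=\sqrt{\bar C}.$$

### C. Simultaneous decoherence

**Theorem 3.** In Case C, suppose that $0\le\delta<p_0\le1/2$ and $\mu_-\le\gamma_+$. Let $(\bar z,\bar X)$ solve the constant-coefficient system

$$
\begin{aligned}
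\dot{\bar z}&=-\epsilon\bar X-(\gamma_++\mu_-+4\eta_+)\bar z-(\gamma_+-\mu_-),& \bar z(0)&=1-2\delta,\\
\dot{\bar X}&=\epsilon\bar z-\left(\tfrac12\gamma_++\tfrac12\mu_-+2\kappa_-+4\eta_+\right)\bar X,& \bar X(0)&=2\sqrt{\delta(1-\delta)}.
\end{aligned} \tag{8}
$$

Then $T^*(\delta)$ is the first time at which $\bar z=1-2p_0$. It is infinite if there is no such time.

The worst case thus combines the largest damping and depolarizing rates with the smallest excitation and dephasing rates.

### D. $N$-level systems

**Theorem 4.** Consider (2) with $q(0)\ge1-\delta=\cos^2\theta_0$, where $0\le\theta_0<\pi/2$, and let $\gamma_+>0$.

(i) Suppose $K(t)\le\gamma_+\Pi$. Take $(h,k)=(\epsilon/2,\gamma_+/4)$ in (7). Then
$$q(t)\ge F_1(t):=\big[G_{h,k}(t)\cos\theta_0-J_{h,k}(t)\sin\theta_0\big]^2$$
up to the first zero of $F_1$.

(ii) Suppose only that $K(t)\le\gamma_+I$. For $0<t<t_\perp:=(2\pi-4\theta_0)/(2\epsilon+\gamma_+)$,

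$$q(t)\ge F_2(t):=\exp\left[-\frac{\gamma_+t}2(1+\cos\vartheta)\right]\cos^2\vartheta, \tag{9}$$

where $\vartheta$ is the unique solution in $(0,\pi/2)$ of Kepler's equation

$$\vartheta=\theta_0+\frac{\epsilon t}2+\frac{\gamma_+t}4\sin\vartheta. \tag{10}$$

(iii) On these intervals, $F_1$ and $F_2$ decrease strictly from $1-\delta$ to $0$. Suppose that $\operatorname{rank}\Pi^\perp\ge2$ and that $\mathcal N_t$ is generated by a Hamiltonian commuting with $\Pi$. Then, for each $t$ in its interval, each bound is attained by some admissible uncertainty and initial state. The holding times of the two classes are then the roots of $F_1=1-p_0$ and $F_2=1-p_0$ in these intervals.

**Remark 2.** Class (i) contains amplitude damping and arbitrary leakage out of the subspace. Class (ii) allows arbitrary errors in the Lindblad operators. For $\delta=0$ and $\|H_\Delta\|\le\epsilon/2$, the bound of [5, Theorem 1] reads $q\ge1-(\epsilon+\gamma_+)t$. As $\gamma_+\to0$, (9) tends instead to the Mandelstam–Tamm value $\cos^2(\epsilon t/2)$. For $N=2$ the bounds hold, but we do not claim that they are attained.

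### E. Unitary control

The next result allows all the uncertainties of Case A to act during the unitary control as well.

**Corollary 5.** In Case A, after the outcome $|1\rangle$ apply

$$H_u(t)=\frac{\pi}{\beta T}(I_x\cos t+I_y\sin t),\qquad 0\le t\le\beta T,$$

with $t$ counted from the measurement. Compute $F_2$ and $t_\perp$ with $\theta_0=0$ and with $\sqrt{\epsilon^2+\omega^2}$ in place of $\epsilon$. If $\beta T<t_\perp$, then $q(\beta T)\ge F_2(\beta T)$.

For every $T<T_a^*(0)$ and all sufficiently small $\beta>0$, this control guarantees the required robustness. No $T>T_a^*(0)$ does so, whatever control is applied after the outcome $|1\rangle$.

### F. Illustrative examples

**Example 1 (Sampling periods).** Table 1 uses $p_0=0.01$ and $\bar C=0.95$. The largest rate $g$ is $\gamma_+$ in Case A and $\kappa_+$ in Case B. The columns marked [1] give the largest applicable period from that paper.

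*Table 1: Sampling periods, rounded.*

| $\epsilon$ | $g$ | Case A, [1] | Theorem 1 | Case B, [1] | Theorem 2 |
|---|---|---|---|---|---|
| $0.2$ | $1$ | 0.00971 | 0.01005 | 0.00884 | 0.01282 |
| $\sqrt2$ | $1$ | 0.00787 | 0.01000 | 0.00895 | 0.01274 |
| $1$ | $0.01$ | 0.0479 | 0.181 | 0.0250 | 0.207 |

For the last row, Theorem 4(ii) gives the period $0.181$ in any dimension. The linear bound of [5] gives $0.0099$.

**Example 2 (Weak damping).** Let the largest rate tend to zero, with $p_0<1/2$. Then

$$\epsilon T_a^*(0)\to\arccos(1-2p_0),\qquad \epsilon T_p^*\to\arccos\sqrt{\bar C}.$$

The periods $T_a$, $T_a'$ and $T_p$ of [1] satisfy

$$\epsilon T_a\to p_0,\qquad \epsilon T_a'\to\tfrac12\sqrt{p_0/(1-p_0)},\qquad \epsilon T_p\to\tfrac12(1-\bar C).$$

For small tolerances, the respective gains are asymptotic to $2/\sqrt{p_0}$, $4$ and $2/\sqrt{1-\bar C}$.

## IV. PROOF OF THE MAIN RESULTS

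Differential relations are understood almost everywhere.

### A. Preliminary lemmas

**Lemma 6.** Put $\Gamma_t=\frac12(\gamma_t+\mu_t)+2\kappa_t+4\eta_t$. For every solution of (1), the functions $z$ and $X=\sqrt{x^2+y^2}$ satisfy

$$\dot z=-uX-\gamma_t(1+z)+\mu_t(1-z)-4\eta_tz,\qquad \dot X=uz-\Gamma_tX \tag{11}$$

for some measurable $u$ with $|u|\le\epsilon$. Conversely, every real solution of (11) starting in the unit disc comes from an admissible solution of (1) with $x^2+y^2=X^2$.

*Proof.* Put $\xi=x+iy$ and $v=\epsilon_y-i\epsilon_x$. Equation (1) gives

$$\dot\xi=[i(1+\omega(t))-\Gamma_t]\xi+vz,$$

and the Hamiltonian contributes $-\operatorname{Re}(v^*\xi)$ to $\dot z$. Where $X>0$, take $u=\operatorname{Re}(v^*\xi)/X$. The function $X$ is Lipschitz, so $\dot X=0$ almost everywhere on $\{X=0\}$, and there we take $u=0$.

For the converse, choose $\omega(t)=0$, $v=ue^{it}$ and $\xi=Xe^{it}$. ∎

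In Case A, the substitution $q=(1+z)/2$, $c=X/2$ gives (4). The next lemma is a standard form of Kamke's comparison principle [14].

**Lemma 7.** Let $f_1,f_2$ be absolutely continuous on $[0,T]$, with $f_i(0)\le0$ and $\dot f_i\le M_{i1}(t)f_1+M_{i2}(t)f_2$. If the $M_{ij}$ are bounded and $M_{12},M_{21}\ge0$, then $f_1,f_2\le0$ on $[0,T]$.

*Proof.* The function $f=\max(f_1,0)+\max(f_2,0)$ satisfies $f(0)=0$ and $\dot f\le Mf$ for a constant $M$. Apply Gronwall's inequality. ∎

**Lemma 8.** The function $G=G_{h,k}$ has a first positive zero $t_G$. On $[0,t_G]$, $G$ is strictly decreasing and $J=J_{h,k}$ is nonnegative and increasing. If $T\le t_G$ and $A,B$ are absolutely continuous on $[0,T]$ with

$$\dot A\ge-2kA-hB,\qquad \dot B\le hA, \tag{12}$$

then $A(T)\ge G(T)A(0)-J(T)B(0)$. Equality holds if (12) holds with equality.

*Proof.* We have $\dot G=-2kG-hJ$ and $\dot J=hG$, with $G(0)=1$ and $J(0)=0$. This gives the monotonicity while $G>0$. If $G$ never vanished, then $\dot G\le-hJ(1)<0$ for all $t\ge1$, which is impossible for a positive function.

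Let $V(t)=G(T-t)A(t)-J(T-t)B(t)$. With $G$ and $J$ evaluated at $T-t$,

$$\dot V=G\,(\dot A+2kA+hB)+J\,(hA-\dot B)\ge0.$$

Hence $A(T)=V(T)\ge V(0)$. ∎

### B. Proof of Theorem 1

We first find the worst Hamiltonian for a given damping rate. We use the determinant of $\rho$ as a coordinate because, like the purity in [6], its derivative does not involve $u$.

**Lemma 9.** Fix $\gamma_t$, and let $(\bar q,\bar c)$ be its extremal trajectory. Let $(q,c)$ be any solution of (4) with the same $\gamma_t$, starting in the disc $c^2\le q(1-q)$ with $q(0)\ge1-\delta$. Then $q(t)\ge\bar q(t)$ for all $t\ge0$.

*Proof.* Put $D=\det\rho=q(1-q)-c^2\ge0$. Equation (4) gives

$$\dot D=\gamma_t(q^2-D). \tag{13}$$

When $u=\epsilon$, it also gives

$$\frac d{dt}\left(e^{\frac12\int_0^t\gamma}c\right)=\epsilon e^{\frac12\int_0^t\gamma}\left(q-\tfrac12\right). \tag{14}$$

By (14), $\bar c>0$ on $(0,t_c)$, even if $\delta=0$. It also shows that $\bar q(t_c)\le1/2$ when $t_c<\infty$.

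Let $f_1=\bar q-q$ and $f_2=\bar D-D$. Both are nonpositive at $t=0$, since $\bar D(0)=0$. On $(0,t_c)$,

$$
\begin{aligned}
\dot f_1&\le\epsilon(|c|-\bar c)-\gamma_tf_1=\epsilon\,\frac{(q+\bar q-1)f_1+f_2}{|c|+\bar c}-\gamma_tf_1,\\
\dot f_2&=\gamma_t(q+\bar q)f_1-\gamma_tf_2.
\end{aligned}
$$

Fix $T<t_c$. If $\delta>0$, then $\bar c$ is bounded away from zero on $[0,T]$, so Lemma 7 gives $f_1,f_2\le0$ there.

If $\delta=0$, consider the solutions with $u=\epsilon$ starting at $r_{\delta'}$, and let $\delta'\downarrow0$. They converge uniformly on $[0,T]$ to $(\bar q,\bar c)$. For small $\delta'$ their second components are positive on $[0,T]$: near $t=0$ by (14), and elsewhere by uniform convergence. So the inequalities hold for $\delta'$ and pass to the limit. In both cases they extend to $t=t_c$ by continuity.

Now suppose $t_c<\infty$ and $t\ge t_c$. Let $\lambda\in[0,1/2]$ be the smaller eigenvalue of $\rho$. It is Lipschitz in $t$, and satisfies $\lambda\le q$ and $\lambda(1-\lambda)=D$. At $t_c$ we have $D\ge\bar D=\bar q(1-\bar q)$ and $\bar q\le1/2$. Hence $\lambda(t_c)\ge\bar q(t_c)$. By (13),

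$$(1-2\lambda)\dot\lambda\ge\gamma_t(\lambda^2-D)=-\gamma_t\lambda(1-2\lambda).$$

Also $\dot\lambda=0$ almost everywhere on $\{\lambda=1/2\}$. Therefore $\dot\lambda\ge-\gamma_t\lambda$. Since $\dot{\bar q}=-\gamma_t\bar q$ after $t_c$, we conclude that $q\ge\lambda\ge\bar q$. ∎

*Proof of (i).* Let $T$ be the infimum of the times at which a solution of (4) from $r_\delta$ reaches $q=1-p_0$. It is positive because $\delta<p_0$. It is finite because $(u,\gamma_t)=(0,\gamma_+)$ is admissible. The system is affine in $(u,\gamma_t)$, these inputs range over a compact convex set, and the trajectories are bounded. By Filippov's existence theorem [15], the infimum is therefore attained.

By Lemma 9, no solution with $q(0)\ge1-\delta$ reaches the level $1-p_0$ before $T$. Once this level is reached, the input $(0,\gamma_+)$ takes $q$ below it immediately. Hence $T_a^*(\delta)=T\le\tau(s)$ for all $s$.

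Take a rate $\gamma_t$ attaining $T$, and let $(q,c)$ be its extremal trajectory. By Lemma 9, $q(T)=1-p_0$ and $q\geq1-p_0>0$ on $[0,T]$. This trajectory minimizes $q(T)$ among all solutions from $r_\delta$, since a smaller value would require an earlier crossing.

We apply Pontryagin's minimum principle for fixed final time and free final state [15]. Let the costate solve

$$\dot a=\gamma_ta-ub,\qquad \dot b=ua+\tfrac12\gamma_tb,\qquad (a,b)(T)=(1,0). \tag{15}$$

Then, for almost every $t$, the input $(u,\gamma_t)$ minimizes $uR-\gamma_tS$, where

$$R=b\left(q-\tfrac12\right)-ac,\qquad S=aq+\tfrac12bc.$$

Let $t_1=\min(t_c,T)$. On $[t_1,T]$ we have $b=0$, $a>0$ and so $S>0$. On $[0,t_1]$ we have $u=\epsilon$, so $R\le0$ there by continuity.

We claim that $b<0$ on $(0,t_1)$. By (15), the derivative of $e^{-\frac12\int_0^t\gamma}b$ has the sign of $a$. Thus $b<0$ just before $t_1$. Suppose $b$ has a largest zero $t_2\in(0,t_1)$. The costate never vanishes, so $a(t_2)\ne0$. Since $b<0$ to the right of $t_2$, we must have $a(t_2)<0$. Then $R(t_2)=-a(t_2)c(t_2)>0$, a contradiction.

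On $[0,t_1]$, equations (4) and (15) give

$$\dot S=-\frac\epsilon2\left[ac+b\left(q+\tfrac12\right)\right].$$

The rate $\gamma_t$ has cancelled, so $S$ is continuously differentiable there. At a zero of $S$ in $(0,t_1)$ we have $a=-bc/(2q)$. Using $c^2\le q(1-q)$, we obtain

$$\dot S=\frac{\epsilon|b|}2\left(q+\frac12-\frac{c^2}{2q}\right)\ge\frac34\epsilon|b|q>0.$$

Hence $S$ has at most one zero in $(0,t_1)$, where it changes from negative to positive. Let $s$ be this zero, or $s=0$ if there is none. The minimum principle forces $\gamma_t=\gamma_-$ almost everywhere before $s$ and $\gamma_t=\gamma_+$ almost everywhere after $s$. Thus $T=\tau(s)$.

*Proof of (ii).* If $\gamma_-=\gamma_+$, then $\tau$ is constant. If $p_0\le1/2$, apply Theorem 3, which is proved independently below, with the other three rates zero. The worst input is then $(\epsilon,\gamma_+)$. By (14), $c>0$ at all positive times until $q$ reaches $1-p_0$, so this is the extremal trajectory with $s=0$. Equation (6) is the first component of (5) with $r(0)=(1,0)^T$ and $g=\gamma_+$.

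*Proof of (iii).* Rescale time in (4) so that $\epsilon=1$. Suppose that $\tau(0)=T_a^*(0)$. Then the minimum principle applies to the trajectory with $s=0$. Since $\gamma_t=\gamma_+>\gamma_-$, it gives $S\ge0$, and in particular $a(0)=S(0)\ge0$.

As $\gamma_+\to0$, this trajectory converges to $\big(\frac12(1+\cos t),\frac12\sin t\big)$ on compact subsets of $[0,\pi)$. Hence $\tau(0)\to\arccos(1-2p_0)$, and $t_c>\tau(0)$ for small $\gamma_+$. By (15), $a(0)\to1-2p_0<0$. This is a contradiction for small $\gamma_+$. ∎

### C. Proof of Theorem 2

If $C(0)=1$, then $X(0)=1$ and $z(0)=0$. By (11), $A=X$ and $B=|z|$ satisfy (12) with $(h,k)=(\epsilon,\kappa_+)$. Lemma 8 gives $C(t)\ge G_{\epsilon,\kappa_+}(t)^2$ on $[0,t_G]$.

The input $u=-\epsilon$, $\kappa_t=\kappa_+$ gives equality, and it is admissible by Lemma 6. Since $G$ decreases strictly from $1$ to $0$ on this interval, the theorem follows. ∎

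### D. Proof of Theorem 3

While $z>0$, put $w=X/z\ge0$ and $\zeta=1/z\ge1$. By (11),

$$
\begin{aligned}
\dot w&=u(1+w^2)+w\left[\gamma_t\left(\zeta+\tfrac12\right)-\mu_t\left(\zeta-\tfrac12\right)-2\kappa_t\right],\\
\dot\zeta&=\zeta\left[uw+\gamma_t(\zeta+1)-\mu_t(\zeta-1)+4\eta_t\right].
\end{aligned}
$$

Both right-hand sides are maximized by the same input $(\epsilon,\gamma_+,\mu_-,\kappa_-,\eta_+)$, which gives (8). Denote the maxima by $\Phi_1(w,\zeta)$ and $\Phi_2(w,\zeta)$. On the convex set $\{w\ge0,\ \zeta\ge1\}$,

$$\partial_\zeta\Phi_1=(\gamma_+-\mu_-)w\ge0,\qquad \partial_w\Phi_2=\epsilon\zeta>0.$$

By (8), $\bar X>0$ at all positive times up to and including the first zero of $\bar z$. So $\bar w=\bar X/\bar z$ and $\bar\zeta=1/\bar z$ stay in this set while $\bar z>0$.

Any initial state with $z(0)\ge1-2\delta$ has $w(0)\le\bar w(0)$ and $\zeta(0)\le\bar\zeta(0)$. Apply the mean value theorem and Lemma 7 to $w-\bar w$ and $\zeta-\bar\zeta$. This gives $z\ge\bar z$ on every interval $[0,T]$ on which both are positive. By continuity, $z\ge\bar z$ up to the first zero of $\bar z$.

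Finally, (8) is an admissible trajectory. It has $\dot{\bar z}<0$ at all positive times up to and including that zero. So it crosses the level $1-2p_0\ge0$ as soon as it reaches it. ∎

### E. Proof of Theorem 4

Following the no-jump idea used in [5], we discard the jumps of the uncertain operators, but we keep all of $\mathcal N_t$. Let $\tilde\rho(0)=\rho(0)$ and

$$\dot{\tilde\rho}=\mathcal N_t\tilde\rho-i[H_\Delta,\tilde\rho]-\tfrac12(K\tilde\rho+\tilde\rho K). \tag{16}$$

The propagator of (16) is completely positive, and the omitted term $\sum_jL_j\rho L_j^\dagger$ is positive. Variation of constants gives $0\le\tilde\rho\le\rho$. Hence $q\ge\operatorname{tr}(\Pi\tilde\rho)$.

For any positive operator $\varrho$, the condition on $\mathcal N_t$ and the Cauchy–Schwarz inequality give

$$
\begin{gathered}
\operatorname{tr}(\Pi^\perp\mathcal N_t\varrho)=-\operatorname{tr}(\Pi\mathcal N_t\varrho)\le0,\\
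\big|\operatorname{tr}(\Pi^\perp[H_\Delta,\varrho])\big|\le2\big|\operatorname{tr}(\Pi^\perp H_\Delta\Pi\varrho)\big|\le\epsilon\sqrt{\operatorname{tr}(\Pi\varrho)\operatorname{tr}(\Pi^\perp\varrho)}.
\end{gathered} \tag{17}
$$

*Proof of (i).* Here $K=\Pi K\Pi$. Let $A=\sqrt{\operatorname{tr}(\Pi\tilde\rho)}$ and $B=\sqrt{\operatorname{tr}(\Pi^\perp\tilde\rho)}$. By (16) and (17),

$$\frac{d}{dt}A^2\ge-\gamma_+A^2-\epsilon AB,\qquad \frac d{dt}B^2\le\epsilon AB.$$

Let $T\le t_G$ be such that $A>0$ on $[0,T]$. For $\ell>0$, the pair $(A,\sqrt{B^2+\ell})$ satisfies (12) with $(h,k)=(\epsilon/2,\gamma_+/4)$. Apply Lemma 8 and let $\ell\downarrow0$. This gives

$$A(T)\ge G(T)\cos\theta_0-J(T)\sin\theta_0.$$

The right-hand side decreases strictly on $[0,t_G]$ and is nonpositive at $t_G$. By continuity, $A$ cannot vanish before it does. This proves (i).

*Proof of (ii).* Let $n=\operatorname{tr}\tilde\rho$. Since $\dot n\ge-\gamma_+n$, we have $n>0$. Define

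$$\hat\rho=\tilde\rho/n,\qquad p=\operatorname{tr}(\Pi^\perp\hat\rho),\qquad m=\operatorname{tr}(K\hat\rho)\in[0,\gamma_+].$$

Then $\dot n=-mn$, and (16) and (17) give

$$\dot p\le\epsilon\sqrt{p(1-p)}-\operatorname{Re}\operatorname{tr}\big[(\Pi^\perp-p)(K-m)\hat\rho\big].$$

The variance of $\Pi^\perp$ in $\hat\rho$ is $p(1-p)$. Since $K^2\le\gamma_+K$, the variance of $K$ is at most $m(\gamma_+-m)$; this is the Bhatia–Davis inequality [16]. By Cauchy–Schwarz,

$$\dot p\le\sqrt{p(1-p)}\left[\epsilon+\sqrt{m(\gamma_+-m)}\right].$$

For $0<\ell<1/2$, put $p_\ell=(1-2\ell)p+\ell$. Then $p_\ell(1-p_\ell)\ge p(1-p)$, so

$$\frac d{dt}\arcsin\sqrt{p_\ell}\le\frac12\left[\epsilon+\sqrt{m(\gamma_+-m)}\right].$$

Write the average of $m$ over $[0,t]$ as $\frac12\gamma_+(1+\cos\chi)$, with $\chi\in[0,\pi]$. Integrate, use the concavity of $\sqrt{m(\gamma_+-m)}$ in $m$, and let $\ell\downarrow0$. We obtain

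$$\arcsin\sqrt{p(t)}\le\Theta(\chi):=\theta_0+\frac{\epsilon t}2+\frac{\gamma_+t}4\sin\chi .$$

For $t<t_\perp$ we have $\Theta(\chi)<\pi/2$. Therefore

$$q(t)\ge n(t)\,(1-p(t))\ge E(t,\chi):=e^{-\gamma_+t(1+\cos\chi)/2}\cos^2\Theta(\chi).$$

It remains to minimize over $\chi$. Differentiation gives

$$\partial_\chi\ln E=\frac{\gamma_+t}2\,\frac{\sin(\chi-\Theta(\chi))}{\cos\Theta(\chi)}.$$

The function $\chi-\Theta(\chi)$ is convex on $[0,\pi]$, with values in $(-\pi/2,\pi)$. It is negative at $0$ and positive on $[\pi/2,\pi]$. So it has exactly one zero $\vartheta$, and this zero minimizes $E$. This proves (9) and (10).

*Proof of (iii).* The monotonicity of $F_1$ was shown above. The function $F_2=\min_\chi E(t,\chi)$ is continuous and strictly decreasing, because $E$ is jointly continuous and strictly decreasing in $t$. It tends to $1-\delta$ as $t\to0$. It tends to zero as $t\to t_\perp$, as the choice $\chi=\pi/2$ shows.

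For attainment, pass to the interaction picture of the nominal Hamiltonian. This preserves $\Pi$ and all the constraints, so we may assume $\mathcal N_t=0$. Choose orthonormal vectors $e_0$ in the range of $\Pi$ and $e_1,e_2$ in the range of $\Pi^\perp$. Put

$$\psi(\theta)=e_0\cos\theta+e_1\sin\theta,\qquad H_\Delta=\frac{i\epsilon}2\big(|e_1\rangle\langle e_0|-|e_0\rangle\langle e_1|\big).$$

Use a single Lindblad operator $L=\sqrt{\gamma_+}\,|e_2\rangle\langle\psi(\varphi(t))|$ and the initial state $\psi(\theta_0)$. Both $H_\Delta$ and $L$ annihilate $e_2$. Hence

$$\rho=|\phi\rangle\langle\phi|+(1-\|\phi\|^2)|e_2\rangle\langle e_2|,\qquad \dot\phi=\left(-iH_\Delta-\tfrac12K\right)\phi .$$

For class (i), take $\varphi=0$. The two components of $\phi$ satisfy (12) with equality, so $q=F_1$.

For class (ii), fix a final time $t_f<t_\perp$, and let $\vartheta$ solve (10) at $t_f$. Take

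$$\theta(t)=\theta_0+\left(\frac\epsilon2+\frac{\gamma_+}4\sin\vartheta\right)t,\qquad \varphi(t)=\theta(t)-\frac\vartheta2 .$$

Then $-iH_\Delta\psi(\theta)=\frac\epsilon2\psi'(\theta)$, and

$$-\tfrac12K\psi(\theta)=-\frac{\gamma_+}4(1+\cos\vartheta)\,\psi(\theta)+\frac{\gamma_+}4\sin\vartheta\;\psi'(\theta).$$

Thus $\phi(t)=e^{-\gamma_+t(1+\cos\vartheta)/4}\psi(\theta(t))$. Since $\theta(t_f)=\vartheta$, we get $q(t_f)=F_2(t_f)$.

The statement about holding times follows from attainment and strict monotonicity. ∎

### F. Proof of Corollary 5

The propagator of $I_z+H_u$ is $U(t)=e^{-itI_z}e^{-i\pi tI_x/(\beta T)}$. At time $\beta T$ it maps $|1\rangle$ to $|0\rangle$, up to a phase. In its interaction picture, the uncertain Hamiltonian has norm at most $\frac12\sqrt{\epsilon^2+\omega^2}$, and $K\le\gamma_+I$. Theorem 4(ii), with $\mathcal N_t=0$ and $\Pi=|1\rangle\langle1|$, gives $q(\beta T)\ge F_2(\beta T)$. In particular, $\delta_\beta:=1-F_2(\beta T)$ tends to zero with $\beta$.

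Let $T<T_a^*(0)$ and $t\le T$. Any uncontrolled trajectory from $|0\rangle$ can be continued from time $t$ with the input $(0,\gamma_+)$, and it must then satisfy $q(T_a^*(0))\ge1-p_0$. Therefore

$$q(t)\ge(1-p_0)e^{\gamma_+(T_a^*(0)-T)}>1-p_0 .$$

A state with $q\ge1-\delta_\beta$ is within trace distance $\sqrt{\delta_\beta}$ of $|0\rangle\langle0|$, and the evolution does not increase trace distance. Hence $T\le T_a^*(\delta_\beta)$ for small $\beta$, and (3) holds with $\alpha=\delta_\beta/p_0$.

If $T>T_a^*(0)$, the requirement fails for some uncertainty in the interval following an outcome $|0\rangle$. ∎

## V. CONCLUSIONS

We have obtained the optimal sampling periods for a qubit with Hamiltonian uncertainty and either amplitude or phase damping, for all parameter values. For amplitude damping, every period below the optimum is realized by an explicit control that tolerates the same uncertainties. We have also obtained the optimal period for simultaneous decoherence when $p_0\le1/2$ and $\mu_-\le\gamma_+$. For $N$-level systems with unknown Lindblad operators, the bounds are independent of $N$, and they are exact for Hamiltonian nominal dynamics when the subspace has codimension at least two.

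Three questions are not settled here: simultaneous decoherence outside the stated range, the exact period for unknown Lindblad operators when $N=2$, and the smallest control amplitude that realizes a given period.
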